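\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\paradot#1{\vspace{1.3ex}\noindent{\bf #1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\let\phi\varphi
\def\eps{\varepsilon}
\def\P{\operatorname{\bf P}}
\def\E{\operatorname{\bf E}}
\def\C{{\cal C}}
\def\up{\overline}
\def\low{\underline}

\begin{document}

\title{\bf A Law of the Iterated Logarithm for Learning in Value-Stable Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We consider reinforcement learning in countable classes of environments with arbitrary dependence on the past. Suppose that after any $k$ steps an informed agent can recover at a loss $d(k)=o(k)$, and that over the next $n$ steps this fails with probability at most $\phi(n)$. Ryabko and Hutter showed that the optimal average reward $V^*$ can be learned if $\phi$ is summable. We find the exact condition: for monotone rates, all such classes are learnable if and only if $\phi\to0$ and
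$$\kappa:=\limsup_{k}\frac{d(k)\log\log k}{k\log(1/\phi(k))}=0.$$
If $\phi\to0$ and $\kappa>0$, a learner can still secure the lower average reward $V^*e^{-\kappa/V^*}$, and we construct two-action classes on which this is attained exactly. As a consequence we obtain the sharp mixing rate for learning, which is logarithmic. For fast recovery with a small constant failure probability $\delta$, the worst-case loss is of order $\delta/\log(1/\delta)$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{secInt}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

An agent that learns by acting has to make mistakes, so its long-run success depends on being able to recover from them. Recovery has a price, and in a stochastic world it may also fail. We ask which combinations of price and failure probability permit learning, and how much reward is lost under the others.

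\paradot{Learning in forgiving worlds}
Ryabko and Hutter \cite{RH06,RH08} study environments in which, after any history of length $k$, some policy earns the optimal reward over the next $n$ steps up to a loss $d(k)+n\eps$, except with probability $\phi(n)$. The environment is \emph{strongly value-stable} if $d(k)=o(k)$ and $\sum_n\phi(n)<\infty$. They prove that each countable class of such environments has a \emph{self-optimizing} policy, one whose average reward converges almost surely to the optimum in every member of the class.

The examples in \cite[Sec.~5]{RH06} show that this theorem fails if $d$ is linear, if $\phi$ may depend on the history, or if the class is uncountable. The summability of $\phi$ is not examined there. Value-stability is also derived from strong mixing at the rate $n^{-1-\eps}$ \cite[Prop.~3]{RH06}, with the remark that this rate is not meant to be sharp.

Later work on general environments has mostly used other criteria, such as asymptotic optimality of the discounted value \cite{LH11,SH12,LLOH16,CCH19}, or sublinear \emph{expected} regret under a recoverability assumption \cite{LLOH16}. For almost sure convergence of the average reward, we know of no improvement of the condition on $\phi$, and of no lower bound involving its rate.

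\paradot{What's new}
We replace the two separate conditions on $d$ and $\phi$ by a joint one, which for monotone rates is necessary and sufficient:
$$
\phi(n)\to0\qquad\text{and}\qquad d(k)\log\log k=o\big(k\log(1/\phi(k))\big).
$$
Thus summability can be weakened to $\phi(n)=O((\log n)^{-c})$ for any $c>0$, and no further if all $d(k)=o(k)$ are to be allowed. It can be weakened to $\phi(n)\to0$ exactly when $d(k)=O(k/\log\log k)$. The same thresholds hold for strong mixing coefficients $\alpha(n)\to0$. For comparison, Berbee's condition $\sum_n\alpha(n)/n<\infty$ for the strong law of bounded mixing sequences \cite{Ber87} requires $c>1$. An agent needs less because it can abandon a recovery that is going badly.

Beyond the threshold we find the exact guarantee, $V^*e^{-\kappa/V^*}$. The environments in the matching lower bound have no traps: after any history, an informed agent loses only a finite amount of reward. The loss in average reward is due entirely to the need to explore.

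Finally, a recovery that is essentially free and succeeds with probability $99\%$ at every large horizon is not enough for learning. We determine the order of the loss in this case too.

\paradot{Origins of the methods}
Trying hypotheses in optimistic order follows Sunehag and Hutter \cite{SH12}. Judging them by the rewards they deliver is as in de Farias and Megiddo \cite{FM06}, and holding them to a promised reward is as in Oesterheld, Demski and Conitzer \cite{ODC23}. Restarts as a remedy for heavy tails are familiar from Luby, Sinclair and Zuckerman \cite{LSZ93}. The scale $n/\log\log n$ occurs in Prokhorov's work on the strong law for independent variables \cite{Pro59}. Forcing exploration by rewards that become available late is the device of \cite[Prop.~7]{RH06}, and our last example is analysed as a gambling house in the manner of Dubins and Savage \cite{DS65}. The proofs below use only textbook probability.

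\paradot{Contents}
Section~\ref{secNot} fixes notation, and Section~\ref{secSetup} defines the rates and the index $\kappa$. Section~\ref{secMain} states the guarantees, explains them informally, and derives the criterion for learnability and its mixing version. Section~\ref{secNec} contains the lower bounds, and Section~\ref{secDisc} some open questions. The guarantees are proved in the appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation \& Definitions}\label{secNot}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The notation is that of \cite{RH06}, with rewards scaled to $[0,1]$. We write $r_{k..n}:=r_k+\dots+r_n$ and $u_+:=\max\{u,0\}$. Logarithms are natural.

\paradot{Agents and environments}
At step $k$ the agent takes an action $y_k$ and receives an observation $o_k$ and a reward $r_k\in[0,1]$, each from a finite set. Put $z_k:=y_kr_ko_k$ and $z_{<k}:=z_1\dots z_{k-1}$. An environment $\nu$ gives the distribution of $r_ko_k$ as an arbitrary function of $z_{<k}y_k$. A policy $p$ chooses $y_k$ from $z_{<k}$. Conditioning on $z_{<k}$ means that the policy takes over after this history; histories that are impossible in $\nu$ are disregarded. Our lower bounds also hold for randomized policies.

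\paradot{Values}
Let $\low V(\nu,p)$ and $\up V(\nu,p)$ be the lower and upper limits of $\frac1t r_{1..t}$ when $p$ acts in $\nu$. If both are a.s.\ equal to one constant, we denote it by $V(\nu,p)$. The environment is \emph{explorable}, with optimal value $V^*_\nu$, if some policy has $V(\nu,p)=V^*_\nu$ and every policy has $\up V(\nu,p)\le V^*_\nu$ a.s. A policy is \emph{self-optimizing} for a class $\C$ if $V(\nu,p)=V^*_\nu$ for all $\nu\in\C$. If such a policy exists, we call $\C$ \emph{learnable}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Setup}\label{secSetup}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Consider an explorable environment $\nu$ together with \emph{benchmark rewards} $r_i^\nu\in[0,1]$ satisfying $\frac1n r^\nu_{1..n}\to V^*_\nu$. The \emph{deficit} of a set of steps is the sum of $r_i^\nu-r_i$ over these steps. Let $0\le d_\nu(k,\eps)=o(k)$ for each $\eps>0$, and let $\phi_\nu(n,\eps)\in[0,1]$, with the convention $\phi_\nu(0,\eps)=1$. The basic requirement is that each history $z_{<k}$ has a \emph{recovery policy}, under which
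\begin{equation}\label{eq:vs}
\P\big(r^\nu_{k..k+n}-r_{k..k+n}>d_\nu(k,\eps)+n\eps\mid z_{<k}\big)\le\phi_\nu(n,\eps)
\quad\text{for all }n,\eps.
\end{equation}

\begin{definition}[strong and weak value-stability]
An environment satisfying (\ref{eq:vs}) is \emph{strongly value-stable} \cite{RH06} if $\sum_n\phi_\nu(n,\eps)<\infty$ for each $\eps$. It is \emph{weakly value-stable} if $\phi_\nu(n,\eps)\to0$ for each $\eps$.
\end{definition}

\begin{definition}[rates]
Functions $d\ge0$ and $0<\phi<1$ are \emph{rates} if $d(k)/k$ is nonincreasing with limit $0$ and $\phi$ is nonincreasing. Their \emph{index} is
$$
\kappa(d,\phi):=\limsup_k\frac{d(k)\log\log k}{k\log(1/\phi(k))}\in[0,\infty].
$$
An environment satisfying (\ref{eq:vs}) is \emph{$(d,\phi)$-stable} if, for each $\eps$, we have $d_\nu(k,\eps)\le d(k)$ and $\phi_\nu(n,\eps)\le\phi(n)$ for all large $k$ and $n$.
\end{definition}

Our main guarantee needs neither monotone nor common rates. For a weakly value-stable $\nu$, with any fixed choice of the data in (\ref{eq:vs}), put
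$$
\rho_\nu(k,\eps):=\sup_{m\ge k}\frac{d_\nu(m,\eps)}m,\qquad
\Phi_\nu(k,\eps):=\sup_{m\ge k}\frac1m\sum_{n=0}^{m-1}\phi_\nu(n,\eps).
$$
Both tend to $0$ as $k\to\infty$. The index of $\nu$ is
$$
\kappa_\nu:=\sup_{\eps>0}\ \limsup_k\frac{\rho_\nu(k,\eps)\log\log k}{\log(1/\Phi_\nu(k,\eps))}.
$$
A strongly value-stable environment has $\Phi_\nu(k,\eps)=O(1/k)$, and hence $\kappa_\nu=0$.

\begin{lemma}[comparison of indices]\label{lem:cmp}
Let $d,\phi$ be rates with $\phi\to0$. Suppose that for each $\eps$ we have $d_\nu(k,\eps)\le d(k)$ for large $k$, and $\phi_\nu(n,\eps)=O\big(\phi(\lceil\sqrt n\,\rceil)+n^{-1/2}\big)$. Then $\kappa_\nu\le\kappa(d,\phi)$. In particular this holds if $\nu$ is $(d,\phi)$-stable.
\end{lemma}

\begin{proof}
Let $m=\lceil k^{1/4}\rceil$. Splitting the sum at $n=\sqrt k$ gives $\Phi_\nu(k,\eps)=O(\max\{\phi(m),k^{-1/4}\})$. For large $k$ we have $\rho_\nu(k,\eps)\le d(m)/m\le1$. Also $\log\log k\sim\log\log m$. So the ratio defining $\kappa_\nu$ is at most
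$$
(1+o(1))\max\left\{\frac{d(m)\log\log m}{m\log(1/\phi(m))},\ \frac{4\log\log k}{\log k}\right\}.\qedhere
$$
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main Results}\label{secMain}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Throughout, $ve^{-\kappa/v}$ is read as $0$ if $v=0$ or $\kappa=\infty$.

\begin{theorem}[weakly value-stable$\Rightarrow$guaranteed value]\label{th:main}
Every countable class $\C$ of weakly value-stable environments has a policy $p$ such that
$$
\low V(\nu,p)\ \ge\ V^*_\nu\,e^{-\kappa_\nu/V^*_\nu}\quad\text{a.s., for all }\nu\in\C.
$$
In particular, $p$ is self-optimizing for $\{\nu\in\C:\kappa_\nu=0\}$.
\end{theorem}

This contains \cite[Thm.~2]{RH06}, and Theorem~\ref{th:low} will show that the bound is exact. The proof is in the appendix. The following heuristic explains the formula.

Suppose that the environment is known and has value $v$. The agent follows a recovery policy, and restarts it as soon as the deficit is slightly larger than (\ref{eq:vs}) allows. Near time $t$, one such failure costs about $d(t)$ and has probability about $\phi(t)$. To wipe out all reward in $[ct,t]$ takes about $(vt/d(t))\log(1/c)$ failures, and these have joint probability about $(\log t)^{-(v/\kappa)\log(1/c)}$. Over $t=2^j$, this is summable precisely when $c<e^{-\kappa/v}$. At the end of such an interval the average reward is $cv$.

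If the environment is unknown, the agent tries finitely many candidates in decreasing order of their guarantees. It drops a candidate as soon as the rewards fall slightly short of that guarantee, and at rare times it starts again with a longer list.

If the failure probability does not tend to $0$, one might expect to lose a proportional share of the reward. Restarting saves a logarithmic factor, and by Theorem~\ref{th:constlow} it saves no more.

\begin{theorem}[constant failure probability]\label{th:const}
Let $d,\phi$ be rates with $d(k)=o(k/\log\log k)$ and $\phi\equiv\delta$, where $\delta$ is below some absolute constant. Every countable class $\C$ of $(d,\phi)$-stable environments has a policy $p$ such that
$$
\low V(\nu,p)\ \ge\ V^*_\nu-\frac{20\,\delta}{\log(1/\delta)}\quad\text{a.s., for all }\nu\in\C.
$$
\end{theorem}

This too is proved in the appendix. Together with the lower bounds of Section~\ref{secNec}, Theorem~\ref{th:main} gives the following criterion.

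\begin{theorem}[criterion for learnability]\label{th:crit}
Let $d,\phi$ be rates. All countable classes of $(d,\phi)$-stable environments are learnable if and only if $\phi\to0$ and $\kappa(d,\phi)=0$. Moreover:
\begin{itemize}
\item[(i)] a rate $d$ meets this condition with every rate $\phi\to0$ if and only if $d(k)=O(k/\log\log k)$;
\item[(ii)] a rate $\phi$ meets it with every rate $d$ if and only if $\phi(n)=O((\log n)^{-c})$ for some $c>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{th:main} and Lemma~\ref{lem:cmp}. If $\phi\to0$ and $\kappa(d,\phi)>0$, Theorem~\ref{th:low} gives a class that is not learnable. If $\phi\not\to0$, then $\phi\ge\delta$ for some small $\delta>0$, and Theorem~\ref{th:constlow} gives one.

The ``if'' parts of (i) and (ii) are immediate. If the bound in (i) fails, then $u_l:=d(k_l)\log\log k_l/k_l$ increases to infinity along some increasing sequence $k_l$. Take $\phi=\exp(-\sqrt{u_l})$ on $(k_{l-1},k_l]$. If the bound in (ii) fails, the same is true of $u_l:=\log\log k_l/\log(1/\phi(k_l))$. Take $d(k)=k/\sqrt{u_l}$ on $(k_{l-1},k_l]$. In both cases $\kappa(d,\phi)=\infty$.
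\end{proof}

\paradot{Mixing conditions}
Let $d,\alpha$ be rates. Call an explorable environment with benchmark rewards \emph{$(d,\alpha)$-mixing} if each history $z_{<k}$ has a policy under which, conditionally on $z_{<k}$,
$$
r^\nu_{k..k+n}-\E r_{k..k+n}\le d(k)
\qquad\text{and}\qquad
|\P(A\cap B)-\P(A)\P(B)|\le\alpha(n)
$$
for all $n\ge1$, $m\ge k$, $A\in\sigma(r_k,\dots,r_m)$ and $B\in\sigma(r_{m+n},r_{m+n+1},\dots)$. The hypothesis of \cite[Prop.~3]{RH06} corresponds to $\alpha(n)=n^{-1-\eps}$.

\begin{proposition}[sharp mixing rate]\label{prop:mix}
Let $d,\alpha$ be rates with $\alpha\to0$. A $(d,\alpha)$-mixing environment is weakly value-stable with $\kappa_\nu\le\kappa(d,\alpha)$. All countable classes of such environments are learnable if and only if $\kappa(d,\alpha)=0$. This holds for every $d$ if and only if $\alpha(n)=O((\log n)^{-c})$ for some $c>0$.
\end{proposition}

\begin{proof}
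Writing $r_i=\int_0^1 1\{r_i>u\}\,du$ shows that $|\operatorname{cov}(r_i,r_{i+j})|\le\alpha(j)$. Hence
$$
\operatorname{var}(r_{k..k+n})\le(n+1)\big(1+2\sqrt n+2n\,\alpha(\lceil\sqrt n\,\rceil)\big).
$$
By Chebyshev's inequality, (\ref{eq:vs}) holds with $d_\nu=d$ and $\phi_\nu(n,\eps)=O(\alpha(\lceil\sqrt n\,\rceil)+n^{-1/2})$. Now apply Lemma~\ref{lem:cmp} and Theorem~\ref{th:main}. Necessity is Theorem~\ref{th:low} with $\phi=\alpha$, and the last assertion is Theorem~\ref{th:crit}(ii).
\end{proof}

\paradot{An environment of index zero that is not strongly value-stable}
For large $j$, cut $[2^j,2^{j+1})$ into $g_j=\lceil\log j\rceil$ nearly equal slots, and block each slot independently with probability $1/j$. The reward is $0$ in blocked slots and $1$ elsewhere, whatever the actions. Since $\sum_jg_j^2/j^2<\infty$, a.s.\ each late interval has at most one blocked slot, so $V^*_\nu=1$. With expected rewards as the benchmark, the environment is $(d,\alpha)$-mixing for $d(k)=O(k/\log\log k)$ and $\alpha(n)=O(1/\log n)$. Thus $\kappa_\nu=0$.

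On the other hand, the whole $j$th interval is blocked with probability $j^{-g_j}$. Taking $k=1$ in (\ref{eq:vs}), we see that every admissible $\phi_\nu$ has $\sum_n\phi_\nu(n,1/4)\ge2^{j-1}j^{-g_j}$ for all large $j$. So this sum diverges.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Necessity of the conditions}\label{secNec}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Both lower bounds use one scheme. There are two actions, $a$ and $b$, and a number $v\in(0,1)$. Time is divided into periods $[T_l,T_{l+1})$, $l\ge0$, with $T_0=1$. A period is \emph{disturbed} if $b$ was played in the preceding period.

In the environment $\nu_0$, action $b$ always pays $0$, and action $a$ pays $v$ in undisturbed periods. In disturbed periods the reward for $a$ depends on the actions and on coin tosses, which are shown as observations. For $s\ge1$, the environment $\nu_s$ differs from $\nu_0$ only in that $b$ pays $1$ from step $s$ on. Then $V^*_{\nu_s}=1$. Take $r_i^{\nu_s}=1\{i\ge s\}$ and the recovery policy ``always $b$''. Its rewards are deterministic and its deficit is zero. So $\nu_s$ is strongly value-stable, and it is $(d,\phi)$-stable and $(d,\phi)$-mixing for all rates.

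Suppose that in $\nu_0$ a policy has positive probability of never playing $b$ from step $s$ on. This event has the same probability in $\nu_s$, and on it the average reward tends to $v<1$. Hence:
\begin{itemize}
\item[$(*)$] If $p$ is self-optimizing for $\{\nu_s:s\ge1\}$, then in $\nu_0$ a.s.\ infinitely many periods are disturbed.
\end{itemize}

\begin{theorem}[the guarantee is exact]\label{th:low}
Let $d,\phi$ be rates with $\phi\to0$ and $\kappa:=\kappa(d,\phi)>0$, and let $v\in(0,1)$. There is an environment $\nu_0$ as above, with $V^*_{\nu_0}=v$, such that
\begin{itemize}
\item $\nu_0$ is both $(d,\phi)$-stable and $(d,\phi)$-mixing, but
\item every policy $p$ that is self-optimizing for $\{\nu_s:s\ge1\}$ has $\low V(\nu_0,p)\le ve^{-\kappa/v}$ a.s.
\end{itemize}
\end{theorem}

On the class $\{\nu_s:s\ge0\}$, the policy of Theorem~\ref{th:main} therefore has $\low V(\nu_0,p)=ve^{-\kappa/v}$ a.s. No policy can do better in $\nu_0$ without giving up optimality in a strongly value-stable environment.

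\begin{proof}
Choose $k_1<k_2<\dots$ along which the ratio defining $\kappa$ tends to $\kappa$, with $k_1$ large and $k_{l+1}\ge k_l^3$. For $l\ge1$ put
$$
T_l=\lceil k_l^{1/4}\rceil,\qquad \rho_l=\frac{d(k_l)}{k_l},\qquad
\psi_l=\log\frac1{\phi(k_l)},\qquad q_l=\frac{\phi(k_l)}{\psi_l}.
$$
Then $\rho_l\to0$, $1\le\psi_l\to\infty$, $\log(1/q_l)\sim\psi_l$, and
\begin{equation}\label{eq:ratio}
\psi_l/\rho_l=(1/\kappa+o(1))\log\log k_l.
\end{equation}
In particular $\rho_lT_l\to\infty$.

Starting at $T_l$, lay out consecutive \emph{slots} for as long as they end by step $\sqrt{k_l}$. A slot starting at step $i$ has length $\lfloor\rho_li/v\rfloor$. All these slots lie in period $l$. At the first step of each of them, an independent coin declares it \emph{blocked} with probability $q_l$. Action $a$ pays $0$ in blocked slots of disturbed periods, and $v$ otherwise. No reward exceeds $v$, and playing $a$ from the start always earns $v$. So $\nu_0$ is explorable with value $v$.

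\emph{Stability.} Let the benchmark be $v(1-q_l)$ in the slots of period $l$, and $v$ outside slots. After any history $z_{<k}$, play $a$ forever. The deficit of $[k,k+n]$ is at most the reward lost in blocked slots, and these are of three kinds.

A slot begun before $k$ and containing $k$ costs at most $\rho_lk\le d(k)$, because $k\le k_l$. Slots of periods with $k_l<n$ end before step $\sqrt n$, so together they cost at most $\sqrt n$. Each remaining slot is blocked with conditional probability $q_l\le\phi(n)/\log(1/\phi(n))$. For $n\ge4/\eps^2$, Markov's inequality therefore bounds the probability of a deficit above $d(k)+n\eps$ by
$$
\frac{2(n+1)}{n\eps}\cdot\frac{\phi(n)}{\log(1/\phi(n))}.
$$
This is at most $\phi(n)$ for large $n$, uniformly in the history.

\emph{Mixing.} Use the same policy. Outside a slot begun before $k$, each expected reward is at least the benchmark. So the expected deficit is at most $d(k)$. The history determines which periods are disturbed. Hence the rewards up to step $m$ and those from step $m+n$ on are independent, unless one slot contains both steps. In that case $n\le k_l$, and the two groups of rewards are independent given the coin of this slot. For events $A,B$ determined by the two groups, this gives $|\P(A\cap B)-\P(A)\P(B)|\le q_l(1-q_l)\le\phi(n)$.

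\emph{Loss.} Fix $0<\kappa'<\kappa$ and let $C=e^{\kappa'/v}$. Group the slots of period $l$, from left to right, into \emph{runs}: a run starting at step $i$ ends with the first slot that reaches step $Ci$. Each slot multiplies the current time by $1+(1+o(1))\rho_l/v$, uniformly as $l\to\infty$. So a complete run has $(1+o(1))\kappa'/\rho_l$ slots, and there are at least $c\log k_l$ complete runs, for a constant $c>0$.

Fix $\gamma$ with $\kappa'/\kappa<\gamma<1$. By (\ref{eq:ratio}), for large $l$ a complete run is entirely blocked with probability
$$
\exp\big(-(1+o(1))\kappa'\psi_l/\rho_l\big)\ge(\log k_l)^{-\gamma}.
$$
The probability that period $l$ has no such run is thus at most $\exp(-c(\log k_l)^{1-\gamma})$, which is summable in $l$. So a.s.\ every late period has an entirely blocked complete run.

By $(*)$, infinitely many of these periods are disturbed. If the blocked run of such a period is $[i,t]$, then $r_{1..t}\le vi\le vt/C$. Hence $\low V(\nu_0,p)\le ve^{-\kappa'/v}$ a.s. Let $\kappa'\uparrow\kappa$.
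\end{proof}

Blocked slots do not show that $\phi\to0$ is necessary when $d$ is small, since short independent outages average out. We use instead an environment that withholds rewards and later repays them in full. At any given time the account is very likely to be settled, but the wait for repayment has infinite mean.

\begin{theorem}[\boldmath necessity of $\phi\to0$]\label{th:constlow}
There is an absolute constant $c>0$ with the following property. For every small $\delta>0$ there is an environment $\nu_0$ as above, with $V^*_{\nu_0}=v=1/2$, such that
\begin{itemize}
\item $\nu_0$ is $(d,\phi)$-stable for $d\equiv0$ and $\phi\equiv\delta$, but
\item every policy $p$ that is self-optimizing for $\{\nu_s:s\ge1\}$ has $\low V(\nu_0,p)\le\frac12-c\,\delta/\log(1/\delta)$ a.s.
\end{itemize}
\end{theorem}

\begin{proof}
In this proof rewards are counted in units of $1/2$. Let $T_l=(l+1)!$ and $0<\lambda<1/10$. In a disturbed period the environment keeps an age $m$, a debt $D$ and a phase. At the start of the period, and after each action $b$, it sets $m=D=0$ and the phase to \emph{withholding}. Write $G=(1+2\lambda)D+\lambda m$. Each action $a$ increases $m$ by one and has the following effect, where probabilities are computed from the updated $m$ and $D$.
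\begin{itemize}
\item \emph{Withholding.} The reward is $0$ and $D$ increases by one. With probability $(1-\lambda)/G$ the phase becomes repaying.
\item \emph{Repaying.} The reward is $2$ and $D$ decreases by one. If now $D=0$, the phase becomes resting.
\item \emph{Resting.} The reward is $1$. With probability $2/m$ the phase becomes withholding. (Here $m\ge3$.)
\end{itemize}
Each reward $2$ is matched with an earlier reward $0$, so $r_{1..t}\le t$. Playing $a$ from the start gives equality. Thus $\nu_0$ is explorable, with value one unit.

\emph{Loss.} Define a potential equal to $0$ in the withholding phase and to $G$ otherwise. Under action $a$, the reward plus the expected change of potential is, in the three phases,
$$
\frac{1-\lambda}G\,G,\qquad 2-(1+2\lambda)+\lambda,\qquad 1+\lambda m\Big(1-\frac2m\Big)-\lambda(m-1).
$$
Each of these equals $1-\lambda$. Under action $b$ the same quantity is at most $0$. The potential starts at $0$ and is nonnegative. So, given the past, a disturbed period of length $L$ has expected reward at most $(1-\lambda)L$ under any policy.

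Let $0<\lambda'<\lambda$. By Markov's inequality, the reward of such a period is at most $(1-\lambda')L$ with conditional probability at least $\lambda-\lambda'$. By $(*)$ and L\'evy's conditional Borel--Cantelli lemma, this a.s.\ happens infinitely often. Since $T_l/T_{l+1}\to0$ and $\lambda'$ was arbitrary, $\low V(\nu_0,p)$ is a.s.\ at most $1-\lambda$ units.

\emph{The debt is usually zero.} Let $D_n$ be the debt at age $n$ when only $a$ is played. A withholding phase starts at age $0$, and one starts at a given age $m\ge1$ with probability at most $2/m$. At the $i$th step of a phase started at age $m$ we have $G=(1+3\lambda)i+\lambda m$. With $\beta:=(1-\lambda)/(1+3\lambda)$, the length $H$ of this phase therefore satisfies
$$
\P(H>j)\le\exp\Big(-\sum_{i=1}^j\frac\beta{i+\lambda m}\Big)\le\Big(\frac{1+\lambda m}{j+1+\lambda m}\Big)^\beta .
$$
The resulting debt is outstanding at age $n>m$ only if $H>(n-m)/2$. Hence
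$$
\P(D_n>0)\le\Big(\frac2n\Big)^\beta+\sum_{m=1}^{n-1}\frac2m\Big(\frac{2+2\lambda m}{n-m+2\lambda m}\Big)^\beta .
$$
Use $(2+2\lambda m)^\beta\le2^\beta+(2\lambda m)^\beta$. As $n-m+2\lambda m\ge2\lambda n$, the terms with $2^\beta$ contribute $O(n^{-\beta}\log n)$ for fixed $\lambda$. The other terms form a Riemann sum, so
$$
\limsup_n\P(D_n>0)\le2(2\lambda)^\beta\int_0^1\frac{u^{\beta-1}\,du}{(1-u+2\lambda u)^\beta}.
$$
The integral over $[0,\frac12]$ is at most $2/\beta$. Over $[\frac12,1]$ it is at most $2\int_{1/2}^1du/(1-u+\lambda)\le2\log(1/\lambda)$. Also $\lambda^\beta\le\lambda^{1-4\lambda}=O(\lambda)$. So the right-hand side is at most $C_0\lambda\log(1/\lambda)$ for an absolute constant $C_0$.

Put $c=1/(8C_0)$ and $\lambda=2c\,\delta/\log(1/\delta)$. The loss found above is then the one claimed. For small $\delta$ we have $C_0\lambda\log(1/\lambda)<\delta/2$, and so $\P(D_n>0)\le\delta/2$ for all $n$ beyond some $n_0$.

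\emph{Stability.} Let the benchmark be one unit per step. After any history $z_{<k}$, play $b$ once and then $a$ forever. From step $k$ on, only the current period and the next one can be disturbed, and in each of them the process above runs once from its initial state. So the deficit of $[k,k+n]$ is $1$ plus at most two debts, each taken at a nonrandom age. A debt at an age up to $n_0$ is at most $n_0$. Hence the deficit exceeds $1+2n_0$ with probability at most $\delta$. This gives (\ref{eq:vs}) with $d_{\nu_0}=0$ and $\phi_{\nu_0}(n,\eps)=\delta$ whenever $n\eps\ge1+2n_0$.
\end{proof}

In both constructions, the recovery policy for $\nu_0$ meets at most two disturbed periods and earns $v$ at every step afterwards. So an agent that knows the environment attains the optimal value with certainty, after any history.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}\label{secDisc}
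%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We have determined the monotone rates for which the theorem of Ryabko and Hutter remains true. When the failure probability tends to zero, the cost and the reliability of recovery matter only through the index $\kappa$, and the best guarantee is $V^*e^{-\kappa/V^*}$. The criterion concerns all classes with given rates. A particular class of positive index may of course be learnable, for instance if it needs no exploration.

Two questions remain. For a constant failure probability $\delta$, our upper and lower bounds on the loss differ by a constant factor, and we do not know the exact guarantee as a function of $\delta$ and $V^*$. Also, Theorem~\ref{th:low} uses monotonicity of the rates. For rates that oscillate strongly Theorem~\ref{th:main} still applies, but we have not shown that it is sharp.

\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
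\section{Proofs of Theorems~\ref{th:main} and~\ref{th:const}}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Call $u\in[0,1]$ \emph{safe} for $\nu$ if for every $\eps>0$ there is a $K(\nu,\eps)$ with the following property. Each history $z_{<k}$ with $k\ge K(\nu,\eps)$ has a policy under which, with conditional probability at least $1-\eps$,
\begin{equation}\label{eq:promise}
r_{k..t}\ge u\,(t-k+1)-\eps t\qquad\text{for all }t\ge k.
\end{equation}
The number $0$ is safe, and so is any limit of safe numbers. The next lemma reduces both theorems to statements about a known environment.

\begin{lemma}[safe values can be learned]\label{lem:safe}
Let $\C$ be countable, and let $u_\nu$ be safe for $\nu$ for each $\nu\in\C$. Then some policy $p$ has $\low V(\nu,p)\ge u_\nu$ a.s.\ for all $\nu\in\C$.
\end{lemma}

\begin{proof}
List $\C$ as $\nu_1,\nu_2,\dots$, with repetitions if it is finite. Choose increasing integers $K_i\ge2^i$ with $K_i\ge K(\nu_l,2^{-i})$ for all $l\le i$. Stage $i$ consists of the steps in $[K_i,K_{i+1})$.

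In stage $i$, go through $\nu_1,\dots,\nu_i$ in nonincreasing order of $u_\nu$. When the turn of $\nu$ begins, at step $k$, follow its policy for $z_{<k}$ and $\eps=2^{-i}$. The turn ends after the first step $t$ at which the inequality in (\ref{eq:promise}) fails for $u=u_\nu$, or when the stage ends. Act arbitrarily before $K_1$, when the list is exhausted, and during a turn of $\nu$ that starts from a history impossible in $\nu$.

Let $\mu=\nu_l$ be the true environment. In stage $i\ge l$, the probability that the turn of $\nu_l$ is reached and the inequality then fails is at most $2^{-i}$. By the Borel--Cantelli lemma, a.s.\ this does not happen from some stage $i_0\ge l$ on. From then on, every step belongs to the turn of some $\nu$ with $u_\nu\ge u_\mu$.

Let $[k,t']$ be an initial part of such a turn in stage $i$. The inequality in (\ref{eq:promise}) holds up to step $t'-1$, so
$$
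r_{k..t'}\ge u_\mu(t'-k+1)-2^{-i}t'-1\ge u_\mu(t'-k+1)-2^{1-i}t'.
$$
Stage $i$ has at most $i$ turns. Summing over all turns up to time $t$ gives
$$
r_{1..t}\ge u_\mu(t-K_{i_0})-\sum_{i\ge1}i\,2^{1-i}\min\{t,K_{i+1}\}.
$$
The last sum is $o(t)$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $\nu$ and write $v=V^*_\nu$. We may assume $v>0$ and $\kappa_\nu<\infty$. Take any $\kappa_2>\kappa_1>\kappa_\nu$ and put $c=e^{-\kappa_2/v}$. By Lemma~\ref{lem:safe} it suffices to show that $cv$ is safe, since we can then let $\kappa_2\downarrow\kappa_\nu$.

Given $\eps\in(0,1)$, choose $\eta>0$ with $8\eta\le\eps$ and $(1+3\eta)\kappa_\nu<\kappa_1$. The functions $d_\nu,\phi_\nu,\rho_\nu,\Phi_\nu$ are taken at the second argument $\eta^2$, which we omit. The starting time $k$ is assumed large; how large does not depend on the history.

\paradot{The policy}
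For $s\ge k$ put
$$
m_s=\lceil\sqrt s\,\rceil,\quad D_s=\max\{s\rho_\nu(m_s),m_s\},\quad
N_s=\lceil D_s/\eta\rceil,\quad w_s=(1+3\eta)D_s/s.
$$
Then $d_\nu(s)\le D_s$, $D_s\to\infty$ and $N_s=o(s)$.

The policy is a succession of \emph{attempts}. An attempt starting at step $s$ follows the recovery policy for $z_{<s}$. It \emph{fails}, and ends, as soon as its deficit exceeds $(1+2\eta)D_s$. Otherwise it \emph{succeeds} after $N_s$ steps. We call $w_s$ its \emph{weight}. A deficit changes by at most $1$ per step. So the attempt lasts at least $D_s$ steps, and its deficit never exceeds $(1+2\eta)D_s+1\le sw_s\le2D_s$.

\paradot{The probability of one failure}
Suppose that the attempt fails. Going back from its last step, we find at least $\eta D_s$ values $n<N_s$ for which the deficit of $[s,s+n]$ exceeds $(1+\eta)D_s\ge d_\nu(s)+n\eta^2$. By (\ref{eq:vs}) and Markov's inequality, the conditional probability of failure is at most
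$$
\frac1{\eta D_s}\sum_{n<N_s}\phi_\nu(n)\ \le\ 2\eta^{-2}\,\Phi_\nu(m_s)\ =:\ q_s .
$$
Choose $\gamma<1$ with $(1+3\eta)\kappa_\nu<\gamma\kappa_1$. Since $\log\log s\sim\log\log m_s$, the definition of $\kappa_\nu$ gives
$$
w_s\log\log s/\kappa_1\le\gamma\log(1/\Phi_\nu(m_s))+o(1).
$$
As $\Phi_\nu(m_s)\to0$, it follows that
$$
\beta_k:=\sup_{s\ge k}\ q_s\exp(w_s\log\log s/\kappa_1)\ \longrightarrow\ 0\qquad(k\to\infty).
$$

\paradot{The total weight of failures}
For $A\ge k$, let $W(A)$ be the total weight of the failed attempts that start in $[A,2A/\eta]$. The attempts starting in this interval are disjoint and end before $4A/\eta$, and the weight of each is at most $2/A$ times its length. So their total weight, failed or not, is at most $8/\eta$.

Put $\theta=\log\log A/\kappa_1$. For an attempt starting at $s\ge A$,
$$
\E\big(e^{\theta w_s1\{\text{failure}\}}\mid z_{<s}\big)\le1+q_s\theta w_se^{\theta w_s}\le e^{\beta_k\theta w_s}.
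$$
Hence $\exp\big(\theta\sum w_s(1\{\text{failure}\}-\beta_k)\big)$, with the sum running over the successive attempts starting in the interval, is a supermartingale. This gives $\E e^{\theta W(A)}\le e^{8\beta_k\theta/\eta}$, and so for every $h>0$
$$
\P(W(A)>h)\le(\log A)^{-(h-8\beta_k/\eta)/\kappa_1}.
$$
For $h=\eta$ and $A=k$ this tends to $0$. For $h=\kappa_2$ and large $k$ it is at most $(\log A)^{-\sigma}$ with a fixed $\sigma>1$, and $\sum_{j\ge0}(\log(2^jk))^{-\sigma}\to0$ as $k\to\infty$. Thus, with probability at least $1-\eps$,
\begin{equation}\label{eq:good}
W(k)\le\eta\qquad\text{and}\qquad W(2^jk)\le\kappa_2\ \text{ for all }j\ge0 .
\end{equation}

\paradot{From weights to rewards}
Assume (\ref{eq:good}) and let $t\ge k$. A successful attempt has deficit at most $2D_s\le2\eta N_s$, so those completed by time $t$ contribute at most $2\eta t$. An unfinished attempt contributes at most $2D_s\le\eta t$. Also $r^\nu_{k..t}\ge v(t-k+1)-\eta t$, because the benchmark averages converge. Hence
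\begin{equation}\label{eq:F}
r_{k..t}\ge v(t-k+1)-4\eta t-F,
\end{equation}
where $F$ is the total deficit of the failed attempts completed by time $t$. If $t\le k/\eta$, then $F\le tW(k)\le\eta t$, and the inequality in (\ref{eq:promise}) holds for $u=cv$.

Now let $t>k/\eta$. Attempts starting before $\eta t$ end before $2\eta t$, so they contribute at most $2\eta t$ to $F$. Choose $A=2^jk$ with $A\le\eta t<2A$. The other attempts counted in $F$ start in $[A,2A/\eta]$, so their total weight is at most $\kappa_2$.

Consider one of them, with starting time $s$, deficit $L$ and total benchmark reward $R$. We have both $L\le R$ and $L\le sw_s$. Therefore
$$
L\le(1-ct/s)_+\,R+ct\,w_s .
$$
Indeed, for $s\le ct$ this follows from the second bound, and for $s>ct$ it is a convex combination of the two. The factor $(1-ct/s)_+$ is nondecreasing in $s$, so summing over the attempts gives
$$
F\le2\eta t+\sum_{i=1}^t(1-ct/i)_+\,r_i^\nu+c\kappa_2t .
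$$
Since $\frac1nr^\nu_{1..n}\to v$, summation by parts shows that
$$
\frac1t\sum_{i=1}^t(1-ct/i)_+\,r_i^\nu\ \longrightarrow\ v\int_c^1\Big(1-\frac cx\Big)dx=v(1-c)-c\kappa_2 .
$$
Hence $F\le v(1-c)t+3\eta t$. By (\ref{eq:F}) and $k<\eta t$, we get $r_{k..t}\ge cvt-8\eta t$. So (\ref{eq:promise}) holds for $u=cv$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:const}]
Put $\lambda=20\,\delta/\log(1/\delta)<1$. By Lemma~\ref{lem:safe} it suffices to show that $V^*_\nu-\lambda$ is safe whenever it is positive. Choose integers $N_j\to\infty$ with $d(2^j)=o(N_j)$ and $N_j=o(2^j/\log j)$. The policy again consists of attempts, the first of which starts at a large time $k$.

\paradot{One attempt}
Let an attempt start at $s\in[2^j,2^{j+1})$, and write $N=N_j$. We use (\ref{eq:vs}) with second argument $\delta^2$. Since $d(s)\le2d(2^j)$, we have $d_\nu(s,\delta^2)+n\delta^2\le2\delta^2N$ for all $n<N$.

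Let $M$ be the largest deficit, including the initial value $0$, in the first $N$ steps of the recovery policy for $z_{<s}$. The deficit exceeds $2\delta^2N$ at no fewer than $M-2\delta^2N$ of these steps. So, conditionally on $z_{<s}$,
$$
\int_0^\infty\P(M>h)\,dh=\E M\le2\delta^2N+\sum_{n<N}\phi_\nu(n,\delta^2)\le2\delta N.
$$
Consequently there is an $h\in[4\delta N,\sqrt\delta N]$ with
$$
h\,\P(M>h)\le\frac{2\delta N}{\log\big(1/(4\sqrt\delta)\big)} .
$$
The attempt follows the recovery policy until its deficit exceeds this $h$, but for at most $N$ steps. It lasts at least $4\delta N$ steps. As $\P(M>h)\le1/2$, its expected length is at least $N/2$.

If $M>h$, its final deficit is at most $h+1\le2h$. Otherwise the final deficit is at most $h$, and by (\ref{eq:vs}) the deficit after $N$ steps exceeds $2\delta^2N$ with probability at most $\delta$. For small $\delta$, the expected deficit is therefore at most
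$$
N\left(\frac{4\delta}{\log\big(1/(4\sqrt\delta)\big)}+\delta^{3/2}+2\delta^2\right)\le\frac{\lambda N}2 .
$$
So the variable $X:=\text{deficit}-\lambda\cdot\text{length}$ has conditional mean at most $0$, and $|X|\le2N$.

\paradot{All attempts}
Let $\eta=\eps/4$. At most $2^j/(\delta N_j)$ attempts start in $[2^j,2^{j+1})$. By the maximal form of Azuma's inequality, the probability that some partial sum of their variables $X$ exceeds $\eta2^j$ is at most $\exp(-\eta^2\delta2^j/(8N_j))$. This is below $j^{-2}$ for large $j$. So for large $k$, with probability at least $1-\eps$, it happens for no $j$.

In that case the attempts completed by time $t$ have total deficit at most $\lambda(t-k+1)+2\eta t$. An unfinished attempt adds at most $\eta t$, and $r^\nu_{k..t}\ge V^*_\nu(t-k+1)-\eta t$. Together these give (\ref{eq:promise}) for $u=V^*_\nu-\lambda$.
\end{proof}

\end{document}
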